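\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\rhov}{\boldsymbol{\rho}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Sh}{\hat{S}}

\begin{document}

\title{The Index Coding Capacity Region\\ of Layered Graph Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arbabjolfaei and Kim expressed the index coding capacity region of a generalized
lexicographic product through the capacity regions of its factors. In such a product, each
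part of the side information graph knows all or none of the messages of any other part.
This paper gives an exact decomposition when the parts know only some of each other's
messages. The receivers of a part must share their side information outside the part, and
the subsets of a part that the other parts know must be nested, which divides the part into
layers. The graphs inside the parts are arbitrary, and nonlinear codes are allowed. The
capacity region is then an explicit combination of the capacity regions of an outer problem,
with one message per layer, and of the parts, each augmented by one message per layer. The
formula also admits receivers with no outside side information, provided that each knows
only messages of its own layer. Its natural extension to subsets that are not nested fails
for a five-message problem. The converse is proved by scrambling the layers independently
with one-time pads or random permutations.
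\end{abstract}

\section{Introduction}

In index coding, a server holds messages $x_j\in\{0,1\}^{t_j}$, $j\in V$, and reaches all
receivers through one noiseless broadcast. Receiver $j\in V$ wants $x_j$ and already has
$x(A_j)=(x_{j'}: j'\in A_j)$, where $A_j\subseteq V\setminus\{j\}$. If $j'\in A_j$, we say
that $j$ \emph{knows} $j'$ and draw an edge $j'\to j$. The resulting \emph{side information
graph} $G$, or the list $(j|A_j)$, $j\in V$, specifies the problem.

A $(\tv,r)$ \emph{index code} maps each message tuple to $r$ bits, from which every receiver
recovers its message, without error, with the help of its side information. The
\emph{capacity region} $\Cr(G)$ is the closure of the set of $\Rv\ge0$ such that
$\Rv\le\tv/r$ for some $(\tv,r)$ code. Let $\ell(G,\tv)$ be the least $r$ for which a
$(\tv,r)$ code exists. For $\wv\ge0$, the \emph{weighted broadcast rate} is
\[
\beta(G,\wv)=\lim_{k\to\infty}\frac{\ell(G,\lceil k\wv\rceil)}{k},
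\]
and the usual broadcast rate is $\beta(G)=\beta(G,\mathbf 1)$. We write $|\wv|$ for the sum
of the entries of $\wv$, $\wv(J)$ for the subvector indexed by $J$, $G|_J$ for the subgraph
induced by $J$, and $[m]$ for $\{1,\ldots,m\}$. Logarithms are binary, and bit strings are
added modulo $2$.

\begin{remark}\label{rmk:beta}
The function $\ell(G,\cdot)$ is nondecreasing and subadditive, and
$\max_jt_j\le\ell(G,\tv)\le|\tv|$. The limit above therefore exists and equals the infimum
over $k$. It follows that $\beta(G,\cdot)$ is nondecreasing, subadditive, and positively
homogeneous, with $\max_jw_j\le\beta(G,\wv)\le|\wv|$. In particular, it is convex and
continuous, and
\[
\Cr(G)=\{\Rv\ge0:\beta(G,\Rv)\le1\}.
\]
\end{remark}

The problem goes back to Birk and Kol \cite{BK} and is surveyed in \cite{AKbook}. The
capacity region is known for up to five messages \cite{ABKSW}. For general graphs, a recent
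preprint of Chen \cite[Th.~9]{Chen} shows that it is undecidable whether $\beta(G)$ is less
than a given integer. It is thus natural to look for structure that reduces a problem to
simpler ones.

Such reductions were first found for two parts with no interaction, one-way interaction, or
complete two-way interaction \cite{TSG,AKstruct}; see \cite{GR} for counterparts for guessing
numbers. Blasiak, Kleinberg, and Lubetzky \cite{BKL11} showed that the broadcast rate is
submultiplicative under the lexicographic product. Arbabjolfaei and Kim \cite{AK} unified
and strengthened these results. They considered the \emph{generalized lexicographic product}
$G=G_0\circ(G_1,\ldots,G_m)$, in which vertex $i$ of $G_0$ is replaced by a graph $G_i$, and
proved that
\begin{equation}\label{eq:AK}
\Cr(G)=\bigl\{(\rho_1\Rv_1,\ldots,\rho_m\Rv_m):\rhov\in\Cr(G_0),\
\Rv_i\in\Cr(G_i),\ i\in[m]\bigr\}.
\end{equation}
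Related decompositions have been studied for scalar linear groupcast codes \cite{AR} and for
two senders \cite{AAR}. In \eqref{eq:AK}, as in \cite{AR,AAR}, one part knows either all or
none of the messages of another. Partial knowledge is treated in \cite{AK} by adding or
deleting edges until a product is reached. This gives an outer and an inner bound, which
need not meet.

The present paper treats partial knowledge exactly, provided that it is nested. Suppose that
$V$ is partitioned so that
\begin{enumerate}
\item[(P1)] receivers in the same part know the same messages outside that part, and
\item[(P2)] the subsets of any one part that are known to the other parts form a chain under
inclusion.
\end{enumerate}
The chain cuts the part into layers. A generalized lexicographic product is the case of one
layer per part. Theorem~\ref{thm:main} determines $\Cr(G)$ for any number of layers and any
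graphs inside the parts, in terms of an outer problem and one augmented problem per part. It
also relaxes (P1): some receivers may have no outside side information, as long as each of
them knows only messages of its own layer. The theorem contains \eqref{eq:AK}, and it applies
to graphs that have no nontrivial representation as a generalized lexicographic product.

The difficulty lies in the converse. The proof of \eqref{eq:AK} extracts from a code for $G$
one description of each part. That description depends on all messages of the part, so a
receiver that knows only the first few layers may be unable to compute any of it. We need a
description in pieces, with piece $a$ determined by the first $a$ layers, at no cost in rate.
Lemma~\ref{lem:scramble} obtains it by scrambling each layer with its own random key and
letting the keys play the role of the pieces. Theorem~\ref{thm:entropy} then turns the
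scrambled distribution into a code.

Several tools come from earlier work. The passage between index codes and storage codes is
from \cite{AHLSW,Mazumdar,AKthree}. Marker vertices that stand for the far side of a cut are
used in Cunningham's split decomposition \cite{Cunningham}, and auxiliary messages that stand
for codewords are used by Effros, El~Rouayheb, and Langberg \cite{EEL}. Random permutations of
the time index are a classical device; see, for example, Ahlswede and Dueck \cite{AD}.

Section~\ref{sec:main} defines the layered product and states the main theorem, and
Section~\ref{sec:examples} works out examples. Section~\ref{sec:entropy} gives the entropy
characterization on which the proof in Section~\ref{sec:proof} relies.
Section~\ref{sec:conclusion} lists what remains open. The Appendices contain the deferred
proofs.

\section{Main Result}\label{sec:main}

\subsection{Layered Product of Graphs}

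\begin{definition}[Layered graph]\label{def:layered}
A \emph{layered graph} is a directed graph $F$ together with an ordered partition of $V(F)$
into \emph{layers} $L_1,\ldots,L_p$, a set $O\subseteq V(F)$ of \emph{exposed} messages, and
a set $K\subseteq V(F)$ of \emph{linked} receivers, such that every receiver outside $K$ knows
only messages of its own layer. We put $O_a=O\cap L_a$. The layered graph is \emph{full} if
$O=K=V(F)$.
\end{definition}

Linked receivers are not restricted. Hence any graph, with any ordered partition of its
vertices, is a full layered graph.

\begin{definition}[Layered product]
Let $G_1,\ldots,G_m$ be layered graphs on disjoint sets $V_1,\ldots,V_m$, where $G_i$ has
layers $L_{ia}$ and exposed sets $O_{ia}$, $a\in[p_i]$. Let $D=(d_{il})$ be an integer matrix
with $0\le d_{il}\le p_l$ and $d_{ii}=0$. The \emph{layered product}
$G=D\circ(G_1,\ldots,G_m)$ is obtained from the disjoint union of $G_1,\ldots,G_m$ by letting
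every linked receiver of $G_i$ also know $O_{lb}$ for all $l\in[m]$ and $b\le d_{il}$.
\end{definition}

Thus $d_{il}$ is the depth to which part $i$ sees into part $l$. The subproblems of the
product are the following graphs.

\begin{definition}[Outer and augmented graphs]
The \emph{outer graph} $G_0$ has vertices $(i,a)$, $i\in[m]$, $a\in[p_i]$, and $(i,a)$ knows
$(l,b)$ iff $b\le d_{il}$. The \emph{augmented graph} $F^+$ of a layered graph $F$ is obtained
by adding one \emph{marker} vertex for each layer. Marker $a$ knows exactly
$O_1\cup\cdots\cup O_a$, and it is known exactly to the linked receivers. Its message is
denoted by $z_a$.
\end{definition}

\begin{remark}
A partitioned graph is a product of full layered graphs on its parts iff (P1) and (P2) hold.
To find the layers, add the empty set and the whole part to the chain in (P2) and take
consecutive differences. A part with one vertex satisfies both conditions. It is therefore
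enough to find a single set that satisfies them, whatever the rest of the graph looks like.
\end{remark}

\begin{remark}
Consider the $0$--$1$ matrix that records which receivers outside $V_i$ know which messages
in $V_i$. Its rank is at most one in a generalized lexicographic product, and more generally
across a split in the sense of \cite{Cunningham}. In a layered product it can be as large as
$\min\{p_i,m-1\}$.
\end{remark}

\subsection{Main Result}

Let $\wv=(\wv_1,\ldots,\wv_m)$ be weights on the parts, and let $\sv=(\sv_1,\ldots,\sv_m)$,
where $\sv_i=(s_{i1},\ldots,s_{ip_i})$. The number $s_{ia}$ is the weight both of vertex
$(i,a)$ in $G_0$ and of marker $a$ in $G_i^+$. Define the \emph{excess} of part $i$ by
\[
e_i(\wv_i,\sv_i)=\beta\bigl(G_i^+,(\wv_i,\sv_i)\bigr)-|\sv_i|.
\]
The excess is nonnegative, since the broadcast determines all markers once the other messages
are fixed.

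\begin{theorem}\label{thm:main}
Let $G=D\circ(G_1,\ldots,G_m)$ be a layered product with outer graph $G_0$.
\begin{enumerate}
\item[(a)] For every $\wv\ge0$,
\begin{equation}\label{eq:main}
\beta(G,\wv)=\min_{\sv\ge0}\Bigl\{\beta(G_0,\sv)+\sum_{i\in[m]}e_i(\wv_i,\sv_i)\Bigr\}.
\end{equation}
Equivalently, $(\Rv_1,\ldots,\Rv_m)\in\Cr(G)$ iff there are $\sv\ge0$ and
$\rho_0,\ldots,\rho_m\ge0$ with
\begin{equation}\label{eq:region}
\sv\in\rho_0\Cr(G_0),\qquad
(\Rv_i,\sv_i)\in\rho_i\Cr(G_i^+),\ i\in[m],\qquad
\sum_{i=0}^m\rho_i\le1+|\sv|.
\end{equation}
\item[(b)] If $G_1,\ldots,G_m$ are full, then the minimum in \eqref{eq:main} is attained at a
point where every excess is zero, and
\begin{align}
\Cr(G)=\bigl\{(\rho_1\Rv_1,\ldots,\rho_m\Rv_m):\
&(\rho_1\thv_1,\ldots,\rho_m\thv_m)\in\Cr(G_0),\notag\\
&(\Rv_i,\thv_i)\in\Cr(G_i^+),\ |\thv_i|=1,\ \rho_i\ge0,\ i\in[m]\bigr\}.\label{eq:product}
\end{align}
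\end{enumerate}
\end{theorem}

In \eqref{eq:product}, $\rho_i$ is the rate of the description of part $i$, as it is in
\eqref{eq:AK}. The new vector $\thv_i$ divides this rate among the layers.

\begin{remark}
The graph $G_0$ does not depend on the edges inside the parts, and $G_i^+$ depends neither on
$D$ nor on the other parts. They have $\sum_ip_i$ and $|V_i|+p_i$ vertices, respectively, so
the reduction in size is greatest when there are few layers. If their capacity regions are
polytopes, then \eqref{eq:region} is a system of linear inequalities, and $\Cr(G)$ is a
polytope as well.
\end{remark}

For full layered graphs, the theorem yields a bound that involves only $G_0$ and induced
subgraphs of the parts. It is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:tails}
Let $G_1,\ldots,G_m$ be full. Put $T_{ia}=L_{ia}\cup\cdots\cup L_{ip_i}$ and
\[
\beta_{ia}=\beta\bigl(G_i|_{T_{ia}},\wv(T_{ia})\bigr),\qquad
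\beta_{i,p_i+1}=0,\qquad s^*_{ia}=\beta_{ia}-\beta_{i,a+1}.
\]
Then $\beta(G,\wv)\ge\beta(G_0,\sv^*)$, with equality if $e_i(\wv_i,\sv_i^*)=0$ for all $i$.
\end{corollary}

\section{Examples}\label{sec:examples}

All layered graphs in this section are full. We use the \emph{acyclic bound}, which states
that $\beta(G,\wv)\ge|\wv(J)|$ whenever $G|_J$ has no directed cycle \cite{BBJK,ABKSW}.

\subsection{Generalized Lexicographic Products}

If each part has one layer, then $G=G_0\circ(G_1,\ldots,G_m)$. The single marker of $G_i^+$
knows all of $V_i$ and is known to all of $V_i$. Adding it to a codeword for $G_i$ shows that
$\Cr(G_i^+)=\Cr(G_i)\times[0,1]$. Since $\thv_i=1$, formula \eqref{eq:product} reduces to
\eqref{eq:AK}.

\subsection{Complete Parts}

Let each $G_i$ be a complete graph, with arbitrary layers and depths. Then
$\beta_{ia}=\max\{w_j:j\in T_{ia}\}$. For integer weights, pad the messages of part $i$ with
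trailing zeros and add them. The bits of the sum in positions $\beta_{i,a+1}+1$ through
$\beta_{ia}$ depend only on the first $a$ layers. Adding $z_a$ to these bits, for each $a$,
gives a code for $G_i^+$ of length $|\sv_i^*|$. The excesses at $\sv^*$ thus vanish, for real
weights too by homogeneity and continuity. Corollary~\ref{cor:tails} gives
\[
\beta(G,\wv)=\beta(G_0,\sv^*).
\]

\subsection{Prefixes of Messages as Side Information}

Let $F_1,\ldots,F_m$ be arbitrary graphs, and suppose that the receivers of $F_i$ also know
the first fraction $\alpha_{il}\in[0,1]$ of the bits of every message of $F_l$, $l\ne i$. Cut
each message of $F_l$ at the points $\alpha_{il}$, $i\ne l$, into pieces of relative lengths
$\thv_l=(\theta_{l1},\ldots,\theta_{lp_l})$. Regard the pieces as messages, and let the $a$-th
pieces form layer $a$. This is a layered product.

Let $\wv_l$ be the weights of the uncut messages. Layers $a,\ldots,p_l$ together form the
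problem $F_l$ with shorter messages, so
$\beta_{la}=(\theta_{la}+\cdots+\theta_{lp_l})\beta(F_l,\wv_l)$ and
$\sv_l^*=\beta(F_l,\wv_l)\thv_l$. Encoding each layer separately and adding its marker gives
zero excess. By Corollary~\ref{cor:tails}, the capacity region is
\[
\bigl\{(\rho_1\Rv_1,\ldots,\rho_m\Rv_m):(\rho_1\thv_1,\ldots,\rho_m\thv_m)\in\Cr(G_0),\
\Rv_l\in\Cr(F_l),\ l\in[m]\bigr\}.
\]
The condition on $\rhov$ describes the capacity region of the same prefix problem with one
message per part. Hence \eqref{eq:AK} remains true when the edges of the outer graph are
fractional in this sense.

\subsection{Rings with Partial Interaction}

Let $m\ge3$, with indices modulo $m$, and give each part two layers. Let part $i$ know
everything outside it except the second layer of part $i-1$. In $G_0$, the receivers of part
$i$ lack exactly the messages $(i,1)$, $(i,2)$, and $(i-1,2)$, which induce an acyclic graph.
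The largest of these acyclic bounds is met by sending parity symbols of an MDS code
\cite{BK}. Therefore, for arbitrary graphs $G_1,\ldots,G_m$,
\begin{equation}\label{eq:ring}
\beta(G,\wv)=\min_{\sv}\,\max_{i\in[m]}\,(s_{i1}+s_{i2}+s_{i-1,2}),
\end{equation}
where $\sv$ ranges over the points at which all excesses vanish.

As an instance, let every $G_i$ be the pentagon on $1,\ldots,5$, in which each receiver knows
its two neighbors, with layers $\{1,4,5\}$ and $\{2,3\}$. We show that $\beta(G)=4$. The
transmissions $(x_1,x_4+x_5)+z_1$ and $x_2+x_3+z_2$ give zero excess at $\sv_i=(2,1)$, so
$\beta(G)\le4$.

For the lower bound, take a code of length $r$ for $G_i^+$ with $t$-bit messages and markers
of lengths $\sigma_1,\sigma_2$. Let $Y$ be its output on independent uniform inputs, and put
$h(J)=H(Y|Z_1,Z_2,X([5]\setminus J))$. The function $h$ is nondecreasing and submodular, and
$h(\emptyset)=0$. Moreover, $h(J)=t+h(J\setminus\{j\})$ if $J$ contains $j$ but no neighbor of
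$j$. Since $Z_1$ can be decoded from $Y$ and the first layer, $r\ge\sigma_1+h(\{2,3\})$. Hence
\begin{align*}
2r-\sigma_1&\ge h(\{1,2,4\})+h(\{2,3\})=t+h(\{1,2\})+h(\{2,3\})\\
&\ge t+h(\{1,2,3\})+h(\{2\})\ge t+h(\{1,3\})+h(\{2\})=4t.
\end{align*}
Zero excess at $\wv_i=\mathbf 1$ therefore forces $s_{i1}+2s_{i2}\ge4$. Averaging over $i$ in
\eqref{eq:ring} gives $\beta(G)\ge4$.

In comparison, the pentagon has broadcast rate $5/2$ \cite{BKL13}, so completing or deleting
the partial interactions and applying \eqref{eq:AK} gives only $5/2\le\beta(G)\le5$.

No other partition makes this graph a nontrivial generalized lexicographic product. Each
receiver knows some but not all of the other messages, so such a product would have a part
$M$ with $2\le|M|\le|V|-2$. Then $(M,V\setminus M)$ would be a \emph{split}: the receivers on
either side that know anything on the other side all know the same set there. But $G$ has no
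split with at least two vertices on each side, as three cases show.
\begin{itemize}
\item Suppose that one side contains exactly two vertices of a pentagon. These two know
different nonempty subsets of the other three.
\item Suppose that one side, say $M$, contains exactly one vertex $u$ of part $i$. The
neighbors of $u$ in the pentagon know $u$ and the nonneighbors do not, so the latter know
nothing in $M$. Thus $M\setminus\{u\}\subseteq L_{i-1,2}$. This nonempty set is known to part
$i+1$ but not to the neighbors of $u$.
\item Suppose that both sides are unions of parts, and let $V\setminus M$ contain at least
two. Choose $i$ with $V_{i-1}\subseteq M$ and $V_i\not\subseteq M$. Part $i$ knows only the
first layer of part $i-1$, while another part outside $M$ knows both layers.
\end{itemize}

\subsection{Knowledge That Is Not Nested}\label{subsec:counter}

Consider the problem
\[
(1|2,3,4),\quad(2|1,3,4),\quad(3|1,5),\quad(4|2,5),\quad(5|1,3)
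\]
with parts $\{1,2\},\{3\},\{4\},\{5\}$. Condition (P1) holds. Condition (P2) fails, since
receivers $3$ and $4$ know the subsets $\{1\}$ and $\{2\}$ of the first part. The
transmissions $x_1+x_3+x_5$ and $x_2+x_4+x_5$ serve all receivers, with $1$ and $2$ using
their sum. Thus $\beta(G)\le2$.

The natural extension of \eqref{eq:main} has a marker $z_J$ for each nonempty
$J\subseteq\{1,2\}$. In the augmented graph, $z_J$ knows $J$. In the outer graph, it is known
to those parts that know all of $J$. Let $s_1,s_2,s_{12}$ be the weights of these markers,
$e$ the excess of the first part, and $f$ the objective in \eqref{eq:main} at $\wv=\mathbf 1$.
Each part $\{j\}$, $j=3,4,5$, has a marker weight $s_j$ and an excess of at least $1-s_j$.

The acyclic sets $\{1,z_2\}$ and $\{2,z_1\}$ of the augmented graph give
$s_1,s_2\ge1-s_{12}-e$. The acyclic sets $\{z_{12},3,4\}$ and $\{z_1,z_2,z_{12},5\}$ of the
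outer graph give
\[
f\ge2+(s_{12}+e),\qquad f\ge1+s_1+s_2+s_{12}+e\ge3-(s_{12}+e).
\]
So $f\ge5/2>\beta(G)$ for all marker weights, and the extended formula is false.

\section{An Entropy Characterization of the Weighted Broadcast Rate}\label{sec:entropy}

A nonempty set $C\subseteq\prod_{j\in V}\{0,1\}^{t_j}$ is a \emph{storage code} for $G$ if, on
$C$, each $x_j$ is a function of $x(A_j)$. Its \emph{density} is $|C|/2^{|\tv|}$. The
following facts are known \cite{AHLSW,Mazumdar,AKthree}. Appendix~\ref{app:standard} recalls
the proof.

\begin{lemma}\label{lem:storage}
Let $q\ge0$ be an integer.
\begin{enumerate}
\item[(a)] There is a storage code for $G$ of density at least $2^{-\ell(G,\tv)}$.
\item[(b)] If a subset of $\{0,1\}^{|\tv|}$ has density at least $2^{-q}$, then some
$2^q(|\tv|+1)$ translates of it cover $\{0,1\}^{|\tv|}$.
\item[(c)] If $G$ has a storage code of density at least $2^{-q}$, then
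$\ell(G,\tv)\le q+\lceil\log(|\tv|+1)\rceil$.
\end{enumerate}
\end{lemma}

For jointly distributed random variables $X=(X_j:j\in V)$ and $Q$ on finite alphabets, define
\begin{equation}\label{eq:Phi}
\Phi_G(\wv;X|Q)=\sum_{j\in V}\max\bigl\{H(X_j|Q),\ w_j+H(X_j|X(A_j),Q)\bigr\}-H(X|Q).
\end{equation}
The next theorem is in the spirit of Riis's graph entropy \cite{Riis} and takes the place of
\cite[Th.~2]{AK}. Unlike the latter, it allows the variables to be dependent.

\begin{theorem}\label{thm:entropy}
For every $G$, $\wv\ge0$, and $(X,Q)$,
\begin{equation}\label{eq:entropy}
\beta(G,\wv)\le\Phi_G(\wv;X|Q).
\end{equation}
Moreover, $\beta(G,\wv)$ is the infimum of $\Phi_G(k\wv;X|Q)/k$ over all $k\ge1$ and all
$(X,Q)$.
\end{theorem}

\subsection{Proof of Achievability}

We begin without $Q$. Put $c_j=I(X_j;X(A_j))$ and $g_j=H(X_j|X(A_j))$, so that
$c_j+g_j=H(X_j)$. We show that
\begin{equation}\label{eq:tc}
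\beta(G,\cv)\le\sum_{j\in V}H(X_j)-H(X).
\end{equation}

\emph{Binning.} Fix $\epsilon>0$, and let $X^k$ consist of $k$ independent copies of $X$.
Assign to each sequence $x_j^k$ independent uniform indices $u_j$ and $v_j$ of
$\lceil kc_j\rceil$ and $\lceil k(g_j+\epsilon)\rceil$ bits. We use the random binning form of
the Slepian--Wolf theorem \cite{SW}, \cite[Ch.~10]{EK}: for i.i.d.\ pairs $(A^k,B^k)$, the
sequence $A^k$ can be recovered from $B^k$ and a random index of rate greater than $H(A|B)$,
with average error probability tending to zero. Thus $X_j^k$ can be recovered from
$(u_j,v_j)$, and also from $(v_j,X^k(A_j))$, with high probability.

For large $k$, we can therefore fix the index assignments and a set $\mathcal G$ of
probability at least $1/2$ on which all these decoders succeed and
$p(x^k)\le2^{-k(H(X)-\epsilon)}$. In particular,
$\log|\mathcal G|\ge k(H(X)-\epsilon)-1$.

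\emph{Construction of a storage code.} Let $v^*$ be the most frequent value of
$(v_j:j\in V)$ on $\mathcal G$. Let $C$ be the set of tuples $(u_j:j\in V)$ of those sequences
in $\mathcal G$ that have this value. Different sequences give different tuples, so
\[
\log|C|\ge k(H(X)-\epsilon)-1-\sum_{j\in V}\lceil k(g_j+\epsilon)\rceil.
\]
On $C$, the indices $u(A_j)$ and the constant $v^*$ determine $x^k(A_j)$, then $x_j^k$, and
then $u_j$. So $C$ is a storage code with lengths $\lceil k\cv\rceil$.
Lemma~\ref{lem:storage}(c) gives
\[
\ell(G,\lceil k\cv\rceil)\le k\Bigl(\sum_{j\in V}H(X_j)-H(X)+(|V|+1)\epsilon\Bigr)+O(\log k),
\]
which proves \eqref{eq:tc}.

\emph{Conditioning and general weights.} Apply \eqref{eq:tc} to the law of $X$ given each
value of $Q$, and average. By convexity, $\beta(G,\cv)\le\sum_jH(X_j|Q)-H(X|Q)$, where now
$c_j=I(X_j;X(A_j)|Q)$. By Remark~\ref{rmk:beta},
$\beta(G,\wv)\le\beta(G,\cv)+\sum_j\max\{0,w_j-c_j\}$. These two inequalities give
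\eqref{eq:entropy}. By homogeneity, $\beta(G,\wv)\le\Phi_G(k\wv;X|Q)/k$ for every $k$.

\subsection{Proof of the Converse}

Put $\tv=\lceil k\wv\rceil$. Let $X$ be uniform on the storage code of
Lemma~\ref{lem:storage}(a), and let $Q$ be constant. The $j$-th maximum in
$\Phi_G(k\wv;X|Q)$ is at most $t_j$, and $H(X)\ge|\tv|-\ell(G,\tv)$. Hence
$\Phi_G(k\wv;X|Q)\le\ell(G,\lceil k\wv\rceil)$. Divide by $k$ and let $k\to\infty$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For $j\in V_i$, let $B_j$ be the side information set of receiver $j$ in $G_i$. Write
\[
f(\wv,\sv)=\beta(G_0,\sv)+\sum_{i\in[m]}e_i(\wv_i,\sv_i).
\]

\subsection{Proof of Achievability}

We show that $\beta(G,\wv)\le f(\wv,\sv)$ for every $\sv\ge0$. First let $\tv$ and $\sv$ be
integer vectors, and put $q_i=\ell(G_i^+,(\tv_i,\sv_i))-|\sv_i|\ge0$.

\emph{Inner codes.} By Lemma~\ref{lem:storage}(a), $G_i^+$ has a storage code with at least
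$2^{|\tv_i|-q_i}$ words $(x,z)$. On this code,
\[
z_a=\phi_{ia}\bigl(x(O_{i1}\cup\cdots\cup O_{ia})\bigr),\qquad a\in[p_i],
\]
for some functions $\phi_{ia}$. Also, $x_j$ is a function of $(z,x(B_j))$ if $j$ is linked,
and of $x(B_j)$ otherwise. Since $x$ determines $z$, the projection $C_i$ of the code onto
$x$ has density at least $2^{-q_i}$. Fix a covering by translates of $C_i$ as in
Lemma~\ref{lem:storage}(b).

\emph{Encoding.} For each $i$, the server chooses a shift $\tau_i$ from the covering such that
$\tilde x(V_i)=x(V_i)+\tau_i$ lies in $C_i$, and broadcasts its index. It then computes
$z_{ia}=\phi_{ia}(\tilde x(O_{i1}\cup\cdots\cup O_{ia}))$ for all $(i,a)$ and broadcasts these
values with an optimal code for $G_0$.

\emph{Decoding.} All receivers learn the shifts. An unlinked receiver $j$ obtains $\tilde x_j$
from $\tilde x(B_j)$. A linked receiver $j\in V_i$ computes $z_{lb}$ for all $l$ and all
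$b\le d_{il}$ from its outside side information. These values are the side information of
every vertex $(i,a)$ of $G_0$. The receiver therefore decodes $z_{i1},\ldots,z_{ip_i}$, and
then obtains $\tilde x_j$. In both cases, removing the shift gives $x_j$.

We have shown that
\[
\ell(G,\tv)\le\ell(G_0,\sv)+\sum_{i\in[m]}
\Bigl(\ell\bigl(G_i^+,(\tv_i,\sv_i)\bigr)-|\sv_i|+\lceil\log(|\tv_i|+1)\rceil\Bigr).
\]
For real vectors $\wv$ and $\sv$, apply this to $\lceil k\wv\rceil$ and $\lceil k\sv\rceil$,
divide by $k$, and let $k\to\infty$.

\subsection{Proof of the Converse}

We need two lemmas. The first is the usual successive decoding argument
(Appendix~\ref{app:standard}). The second is the main step (Appendix~\ref{app:scramble}).

\begin{lemma}\label{lem:successive}
Suppose that receivers $j_1,\ldots,j_p$ of an index coding problem satisfy
$A_{j_1}\subseteq\cdots\subseteq A_{j_p}$. Letting each $j_a$ also know $j_1,\ldots,j_{a-1}$
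does not change the weighted broadcast rate.
\end{lemma}

\begin{lemma}[Scrambling]\label{lem:scramble}
Let $F$ be a layered graph with side information sets $B_j$. Let $X_j\in\{0,1\}^{t_j}$,
$j\in V(F)$, and $W$ be finitely valued random variables such that $H(X_j|X(B_j),W)=0$ for
linked $j$ and $H(X_j|X(B_j))=0$ for unlinked $j$. Put $S_a=X(O_a)$ and
$h_a=H(S_a|S_1,\ldots,S_{a-1},W)$. Then
\begin{equation}\label{eq:scramble}
\beta\bigl(F^+,(\tv,\sv)\bigr)\le|\tv|-H(X|W)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $s_a=H(S_a)-h_a$ for all $a$;
\item[(b)] $F$ is full and $s_a=|\tv(L_a)|-h_a$ for all $a$.
\end{enumerate}
\end{lemma}

Fix an integer vector $\tv$, and let $X$ be uniform on the storage code for $G$ given by
Lemma~\ref{lem:storage}(a). Then
\begin{equation}\label{eq:fiber}
|\tv|-H(X)\le\ell(G,\tv).
\end{equation}
Let $S_{ia}=X(O_{ia})$, let $S_i=(S_{i1},\ldots,S_{ip_i})$, and let $S=(S_1,\ldots,S_m)$. The
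outside side information of the linked receivers of part $i$ is
\[
W_i=(S_{lb}:l\in[m],\ b\le d_{il}).
\]
Thus $X(V_i)$ and $W_i$ satisfy the hypotheses of Lemma~\ref{lem:scramble} for $F=G_i$. Put
$h_{ia}=H(S_{ia}|S_{i1},\ldots,S_{i,a-1},W_i)$.

The vertices $(i,1),\ldots,(i,p_i)$ of $G_0$ have the same side information. By
Lemma~\ref{lem:successive}, applied to one part at a time, we may let $(i,a)$ also know
$(i,b)$ for $b<a$. Theorem~\ref{thm:entropy}, with $S_{ia}$ at vertex $(i,a)$ and $Q$
constant, then gives
\begin{equation}\label{eq:outer}
\beta(G_0,\sv)\le\sum_{i,a}\max\{H(S_{ia}),\ s_{ia}+h_{ia}\}-H(S)
\end{equation}
for every $\sv\ge0$.

\emph{General layered graphs.} Choose $s_{ia}=H(S_{ia})-h_{ia}$. By the chain rule,
$|\sv_i|=\sum_aH(S_{ia})-H(S_i|W_i)$. Since $S_i$ is a function of $X(V_i)$,
Lemma~\ref{lem:scramble}(a) gives
\begin{align*}
e_i(\tv_i,\sv_i)&\le|\tv_i|-H(X(V_i)|W_i)+H(S_i|W_i)-\sum_aH(S_{ia})\\
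&=|\tv_i|-H(X(V_i)|S_i,W_i)-\sum_aH(S_{ia})\\
&\le|\tv_i|-H(X(V_i)|S)-\sum_aH(S_{ia}).
\end{align*}
By \eqref{eq:outer}, $\beta(G_0,\sv)\le\sum_{i,a}H(S_{ia})-H(S)$. Adding these bounds and
using \eqref{eq:fiber},
\[
f(\tv,\sv)\le|\tv|-H(S)-\sum_{i\in[m]}H(X(V_i)|S)\le|\tv|-H(X)\le\ell(G,\tv).
\]

\emph{Full layered graphs.} Here $S=X$. Choose instead $s_{ia}=|\tv(L_{ia})|-h_{ia}$. Then
$|\sv_i|=|\tv_i|-H(X(V_i)|W_i)$, so Lemma~\ref{lem:scramble}(b) gives $e_i(\tv_i,\sv_i)=0$.
Each maximum in \eqref{eq:outer} equals $|\tv(L_{ia})|$. Hence, once more,
\[
f(\tv,\sv)=\beta(G_0,\sv)\le|\tv|-H(X)\le\ell(G,\tv).
\]

\emph{Passage to the limit.} Take $\tv=\lceil k\wv\rceil$, and let $\sv^{(k)}$ be the vector
chosen above. In both cases $0\le s^{(k)}_{ia}\le|\tv(L_{ia})|$, so $\sv^{(k)}/k$ converges to
some $\sv$ along a subsequence. By homogeneity and continuity, $f(\wv,\sv)\le\beta(G,\wv)$,
and in the full case $e_i(\wv_i,\sv_i)=0$ for all $i$. Together with achievability, this
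proves \eqref{eq:main} and the first assertion of (b). The form \eqref{eq:region} follows
because $\{\wv\ge0:\beta(F,\wv)\le\rho\}=\rho\Cr(F)$ for every graph $F$ and every $\rho\ge0$.

It remains to derive \eqref{eq:product}. For a point of its right-hand side, the choice
$\sv_i=\rho_i\thv_i$ has zero excesses and $\beta(G_0,\sv)\le1$, so the point lies in
$\Cr(G)$. Conversely, let $\wv\in\Cr(G)$, take a minimizer $\sv$ with zero excesses, and put
$\rho_i=|\sv_i|$. Then $\sv\in\Cr(G_0)$. If $\rho_i>0$, let
$(\Rv_i,\thv_i)=(\wv_i,\sv_i)/\rho_i$, which lies in $\Cr(G_i^+)$. If $\rho_i=0$, zero excess
forces $\wv_i=0$, and we let $\Rv_i=0$ and $\thv_i=(1,0,\ldots,0)$. This represents $\wv$ as
in \eqref{eq:product}, and Theorem~\ref{thm:main} is proved.

\section{Concluding Remarks}\label{sec:conclusion}

An exact decomposition of the index coding capacity region does not require the parts to know
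all or nothing of each other. In a layered product it is optimal to describe each part layer
by layer and to pass the descriptions to a code for the outer graph, with any excess broadcast
directly. Section~\ref{subsec:counter} shows what can go wrong without nesting: a part may
obtain the sum of two messages that travel in different transmissions.

Two questions are not settled here.
\begin{itemize}
\item What can be said when unlinked receivers know messages in several layers, or when
receivers of one part have different nonempty outside side information? In these cases a
receiver may need a key that it does not have, and Lemma~\ref{lem:scramble} does not apply.
\item Can one efficiently find a set that satisfies (P1) and (P2) and has few layers, when
such a set exists?
\end{itemize}

\appendices

\section{Proofs of Lemmas~\ref{lem:storage} and~\ref{lem:successive}}\label{app:standard}

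For Lemma~\ref{lem:storage}(a), take an optimal index code. The message tuples that share a
codeword form a storage code, and the largest such set has density at least
$2^{-\ell(G,\tv)}$. For (b), choose $N=2^q(|\tv|+1)$ independent uniform shifts. The expected
number of uncovered points is at most
$2^{|\tv|}(1-2^{-q})^N\le2^{|\tv|}\exp(-|\tv|-1)<1$. For (c), the server sends the index of a
shift $\tau$ such that $x+\tau$ lies in the storage code. Receiver $j$ computes
$(x+\tau)(A_j)$, then $x_j+\tau_j$, and then $x_j$.

For Lemma~\ref{lem:successive}, additional side information cannot increase the rate. In the
other direction, take a code for the enlarged problem. With its original side information,
receiver $j_a$ can run the decoders of $j_1,\ldots,j_a$ in this order. Indeed, the decoder of
$j_b$ needs only $x(A_{j_b})$, which $j_a$ knows, and the messages already decoded. So the same
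encoder serves the original problem.

\section{Proof of Lemma~\ref{lem:scramble}}\label{app:scramble}

The side information sets of the markers are nested. By Lemma~\ref{lem:successive}, we may let
each marker also know the earlier markers. We apply \eqref{eq:entropy} to this enlarged graph,
with a random key $Z_a$ at marker $a$ and a scrambled variable $\Xh_j$ at each $j\in V(F)$. We
call the maximum in \eqref{eq:Phi} that belongs to a vertex its \emph{term}. Case (b) is
simpler and comes first.

\emph{Case (b): one-time pads.} Let $Z_1,\ldots,Z_p$ be independent of each other and of
$(X,W)$, with $Z_a$ uniform on $\{0,1\}^{|\tv(L_a)|}$. Put $\Xh(L_a)=X(L_a)+Z_a$ and $Q=W$,
and use the weights $(\tv,\sv)$. The pairs $(\Xh,Z)$ and $(X,Z)$ determine each other, so
\[
H(\Xh,Z|Q)=H(X|W)+|\tv|.
\]
Every $j\in V(F)$ is linked. From $Z$, $\Xh(B_j)$, and $W$ one computes $X(B_j)$, then $X_j$,
and then $\Xh_j$. Since $H(\Xh_j|Q)\le t_j$, the term of $j$ is $t_j$.

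The side information of marker $a$ determines $S_1,\ldots,S_{a-1}$ and $S_a+Z_a$. Given this
side information and $W$, the entropy of $Z_a$ therefore equals that of $S_a$, which is at
most $h_a$. Since $s_a+h_a=|\tv(L_a)|=H(Z_a|Q)$, the term of marker $a$ is $|\tv(L_a)|$. The
terms add up to $2|\tv|$, and \eqref{eq:entropy} gives \eqref{eq:scramble}.

\emph{Case (a): random permutations.} An unlinked receiver does not know the keys, so it
cannot remove a pad. We use a scrambling that preserves its decoding rule. Let $(X^k,W^k)$
consist of $k$ independent copies of $(X,W)$. Let $Z_1,\ldots,Z_p$ be uniform permutations of
$[k]$, independent of each other and of $(X^k,W^k)$. For $j\in L_a$, let $\Xh_j$ be the
sequence $X_j^k$ reordered by $Z_a$. Put $Q=W^k$, and use the weights $(k\tv,k\sv)$. As
before,
\begin{equation}\label{eq:joint}
H(\Xh,Z|Q)=kH(X|W)+p\log k!.
\end{equation}

If $j$ is linked, then $Z$, $\Xh(B_j)$, and $W^k$ determine $X^k(B_j)$, then $X_j^k$, and then
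$\Xh_j$. If $j$ is unlinked, then $X_j=\psi_j(X(B_j))$ for some function $\psi_j$. By
Definition~\ref{def:layered}, $j$ and $B_j$ lie in one layer, so their sequences are reordered
by the same permutation. Applying $\psi_j$ symbol by symbol to $\Xh(B_j)$ thus yields $\Xh_j$.
In both cases the term of $j$ is $kt_j$.

Now consider marker $a$. Put $\Sh_a=\Xh(O_a)$ and
\[
E=(S_1^k,\ldots,S_{a-1}^k,\ Z_1,\ldots,Z_{a-1},\ W^k).
\]
The side information of the marker, together with $Q$, is equivalent to $(\Sh_a,E)$. Since
$Z_a$ is independent of $(S_a^k,E)$,
\[
I(Z_a;\Sh_a,E)=H(\Sh_a|E)-H(\Sh_a|E,Z_a),
\qquad
H(\Sh_a|E,Z_a)=H(S_a^k|E)=kh_a.
\]
Let $\Pi$ be the empirical distribution of $S_a^k$. It takes at most $(k+1)^N$ values, where
$N=2^{|\tv|}$ does not depend on $k$. Given $(S_a^k,E)$, the sequence $\Sh_a$ is uniform on the
set of sequences with empirical distribution $\Pi$. Given $\Pi$, the i.i.d.\ sequence $S_a^k$
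is uniform on the same set. Hence
\[
H(\Sh_a|E)\ge H(\Sh_a|S_a^k,E)=H(S_a^k|\Pi)\ge kH(S_a)-N\log(k+1).
\]
As $s_a=H(S_a)-h_a$, it follows that
\[
H(Z_a|\Sh_a,E)\le\log k!-ks_a+N\log(k+1).
\]
So the term of marker $a$ is at most $\log k!+N\log(k+1)$.

Add the terms and subtract \eqref{eq:joint}. The quantities $p\log k!$ cancel, and
\eqref{eq:entropy} gives
\[
k\,\beta\bigl(F^+,(\tv,\sv)\bigr)\le k|\tv|-kH(X|W)+pN\log(k+1).
\]
Dividing by $k$ and letting $k\to\infty$ proves \eqref{eq:scramble}.

\section{Proof of Corollary~\ref{cor:tails}}\label{app:cor}

Take a code of length $r$ for $G_i^+$ with marker lengths $\sigma_1,\ldots,\sigma_{p_i}$. Set
the messages of the first $a-1$ layers and the markers $a,\ldots,p_i$ to zero. The codeword
then determines $z_1,\ldots,z_{a-1}$. Some value of these markers therefore uses at most
$2^{r-\sigma_1-\cdots-\sigma_{a-1}}$ codewords, and fixing it leaves a code for
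$G_i|_{T_{ia}}$. Thus
\[
\beta\bigl(G_i^+,(\wv_i,\sv_i)\bigr)\ge\sum_{b<a}s_{ib}+\beta_{ia}.
\]
For the minimizer $\sv$ of Theorem~\ref{thm:main}(b), the left-hand side is $|\sv_i|$. Hence
\begin{equation}\label{eq:tails}
\sum_{b\ge a}s_{ib}\ge\beta_{ia}=\sum_{b\ge a}s^*_{ib}\qquad\text{for all $i$ and $a$}.
\end{equation}

We now turn a code for $G_0$ with lengths $\lceil k\sv\rceil$ into one with lengths
$\lfloor k\sv^*\rfloor$. For each $i$, concatenate the new messages in the order
$(i,p_i),\ldots,(i,1)$ and pad with trailing zeros. Cut the string into pieces of lengths
$\lceil ks_{ip_i}\rceil,\ldots,\lceil ks_{i1}\rceil$, and use the pieces as inputs of the given
code. By \eqref{eq:tails}, piece $(i,a)$ contains no bit of a message $(i,b)$ with $b>a$. A
receiver that knows $(i,a)$ knows all $(i,b)$ with $b\le a$, so it can form this piece. The
receivers of part $i$ have the same side information, so each of them decodes all pieces of
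that part, and hence its own message.

Therefore $\beta(G_0,\sv^*)\le\beta(G_0,\sv)=\beta(G,\wv)$. If the excesses vanish at $\sv^*$,
then \eqref{eq:main} gives the reverse inequality.

\end{document}
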